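# A Phase Transition at Inertia 1/2 for the Inertial Projection and Contraction Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial projection and contraction method with Armijo line search is known to converge when its inertia $\theta$ and relaxation $\gamma$ satisfy $\gamma<\gamma_0(\theta)=2(1-\theta)^2/(1-\theta+2\theta^2)$. We ask whether this bound can be raised when the operator is the gradient of a convex function. For unconstrained problems in Hilbert spaces, with a minimizer and a gradient uniformly continuous on bounded sets, it can be raised if and only if $\theta>1/2$. The relative gain is then of order $2\theta-1$, up to constants depending only on the line search tolerance. In the enlarged range we prove weak convergence, and linear convergence for strongly convex functions with Lipschitz gradient. With constraints there is no gain: for every $\gamma\in(\gamma_0(\theta),2)$ the method cycles on some strongly convex quadratic program.

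**Keywords** Inertial method, projection and contraction method, Armijo line search, convex minimization, periodic orbit

**MR(2010) Subject Classification** 47J20, 47J25, 65K15, 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$, and let $F:H\to H$ be continuous. The associated variational inequality asks for $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
If $F=\nabla f$ with $f$ convex, its solutions are the minimizers of $f$ on $C$.

The projection and contraction method of He [11] and Sun [15] treats (1.1) by a relaxed projection, with factor $\gamma\in(0,2)$, onto a hyperplane separating the current point from the solutions. Dong et al. [8] applied this step at an extrapolated point $w_n=s_n+\theta(s_n-s_{n-1})$. Thong [16] studied the resulting method with an Armijo search that restarts at each iteration (Algorithm 3.1 below). He proved weak convergence for a class of non-Lipschitz pseudomonotone operators when
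$$\gamma<\gamma_0=\gamma_0(\theta):=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.\tag{1.2}$$

For $\gamma=1$ this is the condition $\theta<1/3$ of Alvarez and Attouch [3]. The same curve appears for relaxed inertial proximal and Krasnoselskii–Mann iterations [4, 13]. Cortild and Peypouquet [7] examined the tightness of such conditions on planar rotations, which are not gradients. For gradients one may hope for more: Alvarez [2] allows any inertia below $1$ in the proximal method, under a monotonicity condition involving the step sizes. A restarting line search does not produce monotone step sizes, however.

We therefore ask: *for which $\theta$ does (1.2) remain the right bound for convex minimization?* For arbitrary line search parameters, with tolerance $\mu\in(0,1)$, we prove the following.

1. Let $C=H$ and $\theta>1/2$. If $f$ is convex, has a minimizer, and $\nabla f$ is uniformly continuous on bounded sets, then the method converges weakly whenever
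$$\gamma\le\gamma_0\,\bigl(1+10^{-6}(1-\mu)(2\theta-1)\bigr).\tag{1.3}$$
2. If $\gamma<2$ and
$$\gamma>\gamma_0\,\bigl(1+15\max\{2\theta-1,0\}\bigr),\tag{1.4}$$
then the method has a nonconstant periodic orbit on some unconstrained, smooth, strongly convex problem. In particular, $\gamma_0$ cannot be increased when $\theta\le1/2$.
3. If $\gamma_0<\gamma<2$, then the method has a nonconstant periodic orbit on some strongly convex quadratic program with polyhedral constraints.

The value $1/2$ comes from the line search. In uniform motion, $w_n$ advances by $\gamma/(1-\theta)$ times the segment that the search has just tested, and $\gamma_0<1-\theta$ exactly when $\theta>1/2$. In that case consecutive tested segments overlap, and convexity turns the overlap into additional dissipation. To our knowledge, (1.3) is the first enlargement of (1.2) for this method that holds for all such functions, independently of the dimension and of any condition number.

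Periodic orbits were used to disprove convergence of fixed-step momentum methods in [9, 10, 12]. Our orbits must also be produced by the line search. We use Afriat's construction of convex functions from ordered data [1] and smoothing as in [6]. The use of many orthogonal directions is in the spirit of Baillon's example [5].

Section 2 collects identities and lemmas. Sections 3 and 4 prove weak and linear convergence. Section 5 constructs the periodic orbits, and Section 6 concludes.

## 2 Preliminaries

Fix $\theta\in[0,1)$ and $\gamma\in(0,2)$, and put
$$\varepsilon=1-\theta,\qquad\beta=\frac\varepsilon\gamma,\qquad b=\frac{\gamma\theta^2}{\varepsilon^2},\qquad\text{so that}\quad b+\frac1{2\beta}=\frac\gamma{\gamma_0}.\tag{2.1}$$
To any sequence $\{s_n\}$ we attach
$$v_n=s_n-s_{n-1},\qquad w_n=s_n+\theta v_n,\qquad a_n=\frac{w_n-s_{n+1}}\gamma=\frac{\theta v_n-v_{n+1}}{\gamma},$$
$$u_n=-\beta v_n,\qquad e_n=a_n-u_n,\qquad z_n=s_n+\frac\theta\varepsilon v_n.$$
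Direct substitution gives
$$u_{n+1}=\theta u_n+\varepsilon a_n=u_n+\varepsilon e_n,\qquad z_{n+1}=z_n-\frac{a_n}\beta,\qquad w_n=z_n+bu_n,\tag{2.2}$$
and hence
$$w_n-w_{n+1}=\frac{a_n-\theta^2e_n}\beta,\qquad\frac{\|u_{n+1}\|^2-\|u_n\|^2}{2\varepsilon}=\langle a_n,e_n\rangle-\frac{1+\theta}2\|e_n\|^2.\tag{2.3}$$

**Lemma 2.1** ([14]) *Let $S\subset H$ be nonempty. If $\|s_n-x\|$ converges for each $x\in S$ and all weak sequential cluster points of $\{s_n\}$ lie in $S$, then $\{s_n\}$ converges weakly to a point of $S$.*

**Lemma 2.2** (cf. [1, 6]) *Let finitely many triples $(x_i,g_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy $f_j>f_i+\langle g_i,x_j-x_i\rangle$ for $i\ne j$. Then some strongly convex $f\in C^\infty(\mathbb R^d)$ with Lipschitz gradient has $\nabla f(x_i)=g_i$ for all $i$.*

*Proof* For small $\delta>0$, the function $\max_i\{f_i+\langle g_i,x-x_i\rangle+\delta\|x-x_i\|^2\}$ equals its $i$th term near $x_i$. It is the sum of $\delta\|x\|^2$ and a convex piecewise affine function. Convolve it with a radial mollifier of small support. □

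## 3 Weak Convergence Analysis

**Algorithm 3.1** ([16])

**Initialization:** Choose $\rho>0$, $l,\mu\in(0,1)$, $\gamma\in(0,2)$, $\theta\in[0,1)$ and $s_0,s_1\in H$. Let $\mathcal T=\{\rho,\rho l,\rho l^2,\dots\}$.

**Step 1** Put $w_n=s_n+\theta(s_n-s_{n-1})$. Let $\tau_n$ be the largest $\tau\in\mathcal T$ for which $y=P_C(w_n-\tau Fw_n)$ satisfies
$$\tau\|Fy-Fw_n\|\le\mu\|y-w_n\|,\tag{3.1}$$
and let $y_n$ be the corresponding point. If $y_n=w_n$, stop: $w_n$ solves (1.1).

**Step 2** Put $d_n=w_n-y_n-\tau_n(Fw_n-Fy_n)$ and
$$s_{n+1}=w_n-\gamma\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}d_n.$$

**Remark 3.2** The test is printed in [16] with a square on its right side. The proofs there use (3.1).

In this section and the next we consider runs that do not stop, and we assume:

**Condition 1** $C=H$ and $F=\nabla f$, where $f$ is convex and has a minimizer.

**Condition 2** $F$ is uniformly continuous on bounded sets.

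**Condition 3** $1/2<\theta<1$ and (1.3) holds.

The test (3.1) now reads $\|Fy-Fw_n\|\le\mu\|Fw_n\|$, so the search terminates by continuity. It gives
$$\langle Fw_n,Fy_n\rangle\ge(1-\mu)\|Fw_n\|^2,\qquad\langle Fw_n,Fy_n\rangle\ge\sqrt{1-\mu^2}\,\|Fw_n\|\|Fy_n\|.\tag{3.2}$$
Since $d_n=\tau_nFy_n$, the vector $a_n$ is the orthogonal projection of $w_n-y_n=\tau_nFw_n$ onto $\mathbb RFy_n$. With $\kappa=\sqrt{1-\mu}$, we obtain numbers $\lambda_n>0$ such that
$$Fy_n=\lambda_na_n,\qquad\langle a_n,w_n-y_n\rangle=\|a_n\|^2,\qquad\|a_n\|\ge\kappa\|w_n-y_n\|.\tag{3.3}$$

Fix a minimizer $x^*$ and set
$$\sigma_n=\langle a_n,y_n-x^*\rangle\ge0,\qquad E_n=\frac\beta2\|z_n-x^*\|^2+\frac b{2\varepsilon}\|u_n\|^2.$$
The first lemma is an exact form of the usual energy estimate behind (1.2).

**Lemma 3.3** *For all $n$,*
$$E_{n+1}-E_n=\Bigl(\frac\gamma{\gamma_0}-1\Bigr)\|a_n\|^2-\sigma_n-\frac{b(1+\theta)}2\|e_n\|^2.$$

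*Proof* By (2.2) and (2.3),
$$E_{n+1}-E_n=-\langle a_n,z_n-x^*\rangle+\frac{\|a_n\|^2}{2\beta}+b\langle a_n,e_n\rangle-\frac{b(1+\theta)}2\|e_n\|^2.$$
By (3.3) and $w_n=z_n+b(a_n-e_n)$,
$$\sigma_n=\langle a_n,z_n-x^*\rangle+(b-1)\|a_n\|^2-b\langle a_n,e_n\rangle.$$
Add these equalities and use (2.1). □

Discarding $\sigma_n$ leads to (1.2). The next lemma bounds $\sigma_n$ from below when two tested segments overlap.

**Lemma 3.4** *For any indices $n,k$, put $P=\langle a_n,w_k-y_n\rangle$ and $Q=\langle a_k,y_n-y_k\rangle$. If $Q>0$, then*
$$\kappa^2PQ\le\sigma_n\|a_k\|^2.$$

*Proof* We may assume $P>0$. Convexity gives
$$0<\lambda_kQ\le f(y_n)-f(y_k)\le f(y_n)-f(x^*)\le\lambda_n\sigma_n.$$
In particular $f(y_n)>f(y_k)$. Using convexity again, and then (3.2) and (3.3),
$$\lambda_nP\le f(w_k)-f(y_n)\le f(w_k)-f(y_k)\le\langle Fw_k,w_k-y_k\rangle\le\frac{\langle Fy_k,w_k-y_k\rangle}{1-\mu}=\frac{\lambda_k\|a_k\|^2}{\kappa^2}.$$
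Multiply the two estimates and cancel $\lambda_n\lambda_k$. □

**Lemma 3.5** *Under Conditions 1–3 there is $K=K(\theta,\gamma,\mu)$ such that $\sum_{k\ge n}\|a_k\|^2\le KE_n$ for all $n\ge1$.*

*Proof* Every tail of a run is a run, so it suffices to treat $n=1$. For $\gamma<\gamma_0$ the claim follows from Lemma 3.3. Assume $\gamma\ge\gamma_0$ and put $t=2\theta-1$. Then $b\ge2\theta^2/(\varepsilon+2\theta^2)\ge1/2$. With $D_n=\sigma_n+\frac38\|e_n\|^2$, this gives $\|u_n\|^2\le4\varepsilon E_n$ and, for every $M$,
$$E_{M+1}+\sum_{n=1}^MD_n\le E_1+10^{-6}t\kappa^2\sum_{n=1}^M\|a_n\|^2.\tag{3.4}$$

*Step 1: choice of a lag.* Since $1\le1-\theta+2\theta^2\le2$ and $2\varepsilon=1-t$,
$$\varepsilon\le1/\beta\le(1-t)(1+t/2)\le1-t/2.$$
Let $m=\lceil\beta/3\rceil$ and $r=m/\beta$. Then $r\ge1/3$. Moreover $r\le1-t/2$ if $m=1$, and $r\le2/3$ if $m>1$. In both cases $\varepsilon m\le1$. Define
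$$R_n=w_n-w_{n+m}-ra_n,\qquad X_n=\|a_{n+m}-a_n\|+\|R_n\|,\qquad\bar e_n=\frac1m\sum_{j=0}^{m-1}\|e_{n+j}\|.$$
By (2.2), $\|u_{n+j}-u_n\|\le\bar e_n$ for $0\le j\le m$. By (2.3),
$$R_n=\frac1\beta\sum_{j=0}^{m-1}\bigl(u_{n+j}-u_n+(1-\theta^2)e_{n+j}-e_n\bigr).$$
Thus $X_n\le\|e_{n+m}\|+2\|e_n\|+3\bar e_n$, and Minkowski's inequality gives
$$\sum_{n=1}^NX_n^2\le36\sum_{n=1}^{N+m}\|e_n\|^2.\tag{3.5}$$

*Step 2: an upper bound for the overlap.* Let $P_n,Q_n$ be the quantities of Lemma 3.4 for $k=n+m$, and write $A=\|a_n\|$. By (3.3),
$$P_n=(1-r)A^2-\langle a_n,R_n\rangle,$$
$$Q_n=\langle a_k,ra_n+R_n\rangle+\|a_k\|^2-A^2-\langle a_k-a_n,w_n-y_n\rangle.$$
If $X_n\le\kappa A/24$, then
$$Q_n\ge A^2/3-4AX_n/\kappa\ge A^2/6\ge\|a_k\|^2/7,$$
so Lemma 3.4 gives $\kappa^2P_n\le7\sigma_n$. Otherwise $P_n\le\frac23A^2+AX_n\le408X_n^2/\kappa^2$. In either case,
$$\kappa^2P_n\le7\sigma_n+408X_n^2.\tag{3.6}$$

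*Step 3: a lower bound for the overlap.* If $m>1$, then $P_n\ge A^2/3-AX_n\ge A^2/6-\frac32X_n^2$. If $m=1$, then $P_n=(1-r)A^2+r\theta^2\langle a_n,e_n\rangle$, and (2.3) gives
$$\sum_{n=1}^N\langle a_n,e_n\rangle\ge-\frac{\|u_1\|^2}{2\varepsilon}\ge-2E_1.$$
In both cases,
$$\frac t6\sum_{n=1}^N\|a_n\|^2\le\sum_{n=1}^N\Bigl(P_n+\frac32X_n^2\Bigr)+2E_1.$$
Put $M=N+m$. Together with (3.5) and (3.6), this yields
$$t\kappa^2\sum_{n=1}^N\|a_n\|^2\le240000\sum_{n=1}^MD_n+12E_1.\tag{3.7}$$

*Step 4: absorption.* For $N<n\le M$, (2.2) gives $\|a_n\|\le\|e_n\|+\|u_{M+1}\|+\varepsilon\sum_{j=N+1}^M\|e_j\|$. Since $\varepsilon m\le1$,
$$\sum_{n=N+1}^M\|a_n\|^2\le6\sum_{n=N+1}^M\|e_n\|^2+\frac3\varepsilon\|u_{M+1}\|^2\le16\sum_{n=1}^MD_n+12E_{M+1}.$$
Combining this with (3.7) and (3.4), we obtain
$$t\kappa^2\sum_{n=1}^M\|a_n\|^2\le250000\Bigl(E_{M+1}+\sum_{n=1}^MD_n\Bigr)+12E_1\le250012E_1+\frac{t\kappa^2}4\sum_{n=1}^M\|a_n\|^2.$$
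Absorb the last term and let $N\to\infty$. □

**Theorem 3.6** *Under Conditions 1–3, every infinite sequence $\{s_n\}$ generated by Algorithm 3.1 converges weakly to a minimizer of $f$.*

*Proof* By Lemma 3.5, $\sum\|a_n\|^2<\infty$. Hence $u_n\to0$ by (2.2), and the differences between $s_n,z_n,w_n,y_n$ tend to zero. Lemma 3.3 shows that $E_n$ converges. Therefore $\|s_n-x^*\|$ converges for every minimizer $x^*$.

Suppose $\|Fw_n\|\ge c>0$ along a subsequence. Since $\tau_nFw_n\to0$, we have $\tau_n\to0$ along it. So $\tau_n/l$ was eventually tried and rejected:
$$\|F(w_n-(w_n-y_n)/l)-Fw_n\|>\mu c.$$
This contradicts Condition 2. Thus $Fw_n\to0$, and $f(w_n)-f(x^*)\le\langle Fw_n,w_n-x^*\rangle\to0$. By weak lower semicontinuity, all weak cluster points minimize $f$. Apply Lemma 2.1. □

## 4 Convergence Rate

Linear convergence needs no further restriction on the parameters.

**Theorem 4.1** *Assume Conditions 1 and 3, and let $f$ be $\alpha$-strongly convex with $L$-Lipschitz gradient. Then every infinite sequence $\{s_n\}$ generated by Algorithm 3.1 converges R-linearly to the minimizer $x^*$.*

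*Proof* Every $\tau\le\mu/L$ passes (3.1), so $\tau_n\ge\underline\tau:=\min\{\rho,l\mu/L\}$. By (3.3), $\|a_n\|\ge\kappa\underline\tau\alpha\|w_n-x^*\|$. Since $z_n=w_n-bu_n$, there is a constant $K_1$ with
$$E_n\le K_1(\|a_n\|^2+\|u_n\|^2).$$
Summing $\|u_{k+1}\|^2\le\theta\|u_k\|^2+\varepsilon\|a_k\|^2$ gives
$$\sum_{k\ge n}\|u_k\|^2\le\frac{\|u_n\|^2}\varepsilon+\sum_{k\ge n}\|a_k\|^2.$$
By Lemma 3.5, $S_n:=\sum_{k\ge n}E_k\le K_2E_n$ for a constant $K_2>1$. Hence $S_{n+1}\le(1-1/K_2)S_n$. Finally, $\|s_n-x^*\|^2$ is at most a constant multiple of $E_n\le S_n$. □

## 5 Sharpness Analysis

Throughout this section $\rho,l,\mu$ are arbitrary and $\gamma_0<\gamma<2$. In particular $\theta>0$.

For an arbitrary sequence $\{s_n\}$ we use the notation of Section 2 and now define $y_n=w_n-a_n$. A *cycle* is an $N$-periodic sequence $\{s_n\}_{n\in\mathbb Z}$ in a Euclidean space. By (2.2), every $N$-periodic sequence $\{a_n\}$ with zero sum over a period comes from a cycle, which is unique up to translation.

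**Lemma 5.1** *There are a cycle of odd period $N$, with all $a_n\neq0$, and an index $p<N-1$ such that $a_0=\dots=a_p$, the numbers $\langle a_0,y_n\rangle$ $(0\le n\le p)$ are distinct, and*
$$\langle a_n,y_n-y_m\rangle>0\qquad(0\le n<m<N,\ m>p).\tag{5.1}$$
*If $\gamma>1-\theta$, we can also arrange, for the same pairs,*
$$\langle a_n,y_n-w_m\rangle>0.\tag{5.2}$$

*Proof* The left sides of (5.1) and (5.2) add under orthogonal sums, so we build the cycle from scalar sequences. Statements about (5.2) below are made only when $\beta<1$.

*Step 1: a pulse.* Let $\hat s_i=\max\{T-|i|,0\}$ for a large integer $T$. The attached sequences $\hat v,\hat a,\hat w,\hat y$ vanish outside $[-T,T]$. Put
$$c_j=\sum_i\hat v_i\hat v_{i+j},\quad h_j=\sum_i\hat v_i\hat s_{i+j},\quad\Phi_j=\sum_i\hat a_i\hat y_{i+j},\quad\Psi_j=\sum_i\hat a_i\hat w_{i+j}.$$
The even sequence $c_j$ equals $2T-3j$ on $[0,T]$, equals $j-2T$ on $[T,2T]$, and vanishes afterwards. Also $h_0=T$, $h_j-h_{j-1}=c_j$, and $h_j=0$ for large $j$. Hence $h_j\ge0$ for $j\ge0$.

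Using $\gamma\hat a_i=\theta\hat v_i-\hat v_{i+1}$ and $|c_{j+1}-c_j|\le3$, we get, uniformly in $j$ and $T$,
$$\Phi_j=-\beta h_j+\xi c_j+O(1),\qquad\Psi_j=\Phi_j+\beta^2c_j+O(1),$$
where
$$\xi=\frac1\gamma-\theta\beta-\beta^2=\frac\beta2+\beta^2\Bigl(\frac\gamma{\gamma_0}-1\Bigr)>\frac\beta2.$$
Thus $\Phi_0=(2\xi-\beta)T+O(1)$. For $j\ge2T/3$, both $\Phi_j$ and $\Psi_j$ are at most $O(1)$. For $1\le j<2T/3$ we have $h_j-h_0\ge2T-3$, so
$$\Phi_0-\Phi_j\ge2\beta T-O(1),\qquad\Phi_0-\Psi_j\ge2\beta(1-\beta)T-O(1).$$
Fix $T$ so large that $\Phi_0-\Phi_j\ge1$ for all $j\ge1$, and also $\Phi_0-\Psi_j\ge1$ if $\beta<1$.

*Step 2: an overshoot.* We construct a scalar sequence $\{s_n\}_{n\le0}$ such that $a_n<0$ and $y_n$ is strictly increasing for $n<0$, $a_n=u_n=-1$ for all sufficiently negative $n$, $u_0<0$, and $w_0>y_{-1}$.

If $\beta<1$, the uniform motion $a_n=u_n=-1$ has these properties. It also satisfies $w_m-y_n\ge1/\beta-1$ for $m>n$.

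If $\beta\ge1$, follow this motion through step $i$. By (2.1), $z_{i+1}-y_i=b+1/\beta-1>0$. Fix $Y\in(y_i,z_{i+1})$. For $n>i$, as long as $w_n\le y_{n-1}$, choose $s_{n+1}$ so that $y_n\in(y_{n-1},Y)$. Then $a_n<0$ and $u_{n+1}<0$, so $s_n$ and $z_n$ increase. If this continued forever, $s_n\le w_n<Y$ would force $u_n\to0$ and $w_n-z_n\to0$, contrary to $z_n\ge z_{i+1}>Y$. Relabel the first $n>i$ with $w_n>y_{n-1}$ as $0$.

*Step 3: a scalar cycle.* Multiply the sequence of Step 2 by $V>0$, translate it so that $w_0=0$, and continue it with $a_n=1$ for $n\ge0$. By (2.2),
$$w_n=G(1-\theta^n)-n/\beta\quad(n\ge0),\qquad G=b(1-u_0).$$
Given a large integer $p$, choose $V$ so that $0<w_p<1/p$ and $w_0,\dots,w_p$ are distinct. The second requirement excludes only finitely many values. Then $V\asymp p$. By concavity, $w_n\ge0$ for $0\le n\le p$. Moreover $w_{n+1}-w_n=-1/\beta+o(1)$ as $p\to\infty$, uniformly for $n\ge p$. All $w_m,y_m$ with $m<0$ are at most $y_{-1}$, and $-y_{-1}\asymp p$.

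We have $-s_{-p}\asymp p^2$, and $s_n=-n/\beta+O(p)$ for $n\ge0$. Choose $M\asymp p^2$ with $s_M-s_{-p}=O(p)$ and $N=M+p$ odd. Repeat $s_{-p},\dots,s_{M-1}$ periodically. This changes $a_n,w_n,y_n$ only at $n\equiv M-1,M$, and only by $O(p)$. At those indices $w_n$ and $y_n$ remain negative and of order $p^2$.

Consequently there are $c,C_1>0$, independent of large $p$, with the following property. The contribution of this cycle to (5.1) and (5.2) is at least $c$ if $n\le p+\sqrt p$ or $n\ge N-\sqrt p$, and at least $-C_1p^3$ otherwise.

*Step 4: assembly.* For each $k$ with $p+T<k<N-T$, add a new coordinate carrying the $N$-periodization of $\sqrt{\omega_k}\,\hat s_{n-k}$, where
$$\omega_k=\omega q^{\min\{k-p,\,N-k\}},\qquad\omega>0,\ q>1.$$
These coordinates leave $a_0,\dots,a_p$ unchanged. They contribute
$$\sum_k\omega_k\hat a_{n-k}(\hat y_{n-k}-\hat y_{m-k})$$
to (5.1), and the same sum with $\hat w_{m-k}$ in place of $\hat y_{m-k}$ to (5.2). Only indices with $|n-k|\le T$ matter.

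By Step 1 we can fix $q$ so close to $1$, independently of $p$, that these contributions are at least $\omega_n/2$ when $p+2T<n<N-2T$. For the other $n$, their absolute values are at most $C_2\omega$, with $C_2$ independent of $p$. Fix $\omega<c/C_2$. Then take $p$ so large that $\sqrt p>2T$ and $\omega q^{\sqrt p}/2>C_1p^3$. All the inequalities follow. Finally, $a_n\ne0$ by (5.1) for $n<N-1$, and by Step 2 for $n=N-1$. □

The next lemma forces the line search to select prescribed steps.

**Lemma 5.2** *Let a cycle in $\mathbb R^d$ have all $a_n\ne0$, and let $\tau_n\in\mathcal T$ have the same period. Suppose that:*

(i) *some convex function $\varphi$ on $\mathbb R^d$ is, for each $n$, affine with gradient $a_n/\tau_n$ near $w_n$ and near $y_n$;*

(ii) *$w_n\ne w_m$ whenever $\tau_n\ne\tau_m$.*

*Then Algorithm 3.1 has a nonconstant periodic run with $C=\mathbb R^{d+1}$ and $F=\nabla f$, for some strongly convex $f\in C^\infty$ with Lipschitz gradient.*

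*Proof* Put $g_n=a_n/\tau_n$. We seek a cycle $\tilde s$ with the same mean as $s$, and a vector $q$, such that
$$\tilde a_n=\tau_n(g_n+\delta\tilde w_n+q).$$
For $\delta=0$ this square linear system has the unique solution $(s,0)$, as summation over a period shows. For small $\delta\in(0,\mu/\rho)$ it therefore has a nearby solution. Replace $s$ by $\tilde s$, which preserves (ii) and $a_n\ne0$. The strictly convex function $\psi=\varphi+\frac\delta2\|\cdot\|^2+\langle q,\cdot\rangle$ now satisfies
$$\nabla\psi(w_n)=a_n/\tau_n,\qquad\nabla\psi(y_n)=(1-\delta\tau_n)a_n/\tau_n.$$

For $h>0$, prescribe the following data in $\mathbb R^{d+1}$:

- at $(w_n,0)$, the value $\psi(w_n)$ and the gradient $(a_n,-h)/\tau_n$;
- at $(y_n,h)$, the value $\psi(y_n)-h^2/(2\rho)$ and the gradient $(\nabla\psi(y_n),0)$.

By (ii), coinciding points receive the same data. For two points with different first components, the inequalities of Lemma 2.2 hold for small $h$ by strict convexity. If $w_n=y_m$, they reduce to $0<h^2/(2\rho)<h^2/\tau_n$. Take $h$ so small that also $\|(\delta\tau_na_n,h)\|\le\mu\|a_n\|$ for all $n$, and let $f_1$ be given by Lemma 2.2.

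Let $\chi$ be a smooth convex function with bounded second derivative, with $\chi=0$ on $(-\infty,h]$ and $\chi'>0$ on $(h,\infty)$. Put $f(x,r)=f_1(x,r)+\Lambda\chi(r)$.

At $(w_n,0)$, the step $\tau_n$ leads to $(y_n,h)$ and passes (3.1). Each of the finitely many larger steps leads to a point with $r>h$ that does not depend on $\Lambda$. All these steps fail (3.1) when $\Lambda$ is large. Finally $d_n=((1-\delta\tau_n)a_n,0)$, so the next iterate is $(w_n-\gamma a_n,0)=(s_{n+1},0)$. □

**Theorem 5.3** *Let $\gamma<2$ satisfy (1.4), or more generally let $\gamma<2$ satisfy either (1.4) or $\gamma>\max\{\gamma_0,1-\theta\}$. Then there are a dimension $d$ and a strongly convex $f\in C^\infty(\mathbb R^d)$ with Lipschitz gradient such that Algorithm 3.1, with $C=\mathbb R^d$ and $F=\nabla f$, has a nonconstant periodic run.*

*Proof* *Case 1: $\gamma>\max\{\gamma_0,1-\theta\}$.* Take the cycle of Lemma 5.1. Put $B_p=\{0,\dots,p\}$ and $B_j=\{j\}$ for $p<j<N$. By (5.1) and (5.2), there is an affine function $\ell_j$ with gradient $a_j$ that is positive at $w_n,y_n$ for $n\in B_j$ and negative at $w_m,y_m$ for $j<m<N$.

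For $j=N-1,\dots,p$ in turn, choose $\tau_j\in\mathcal T$ so small that $\ell_j/\tau_j$ exceeds all $\ell_i/\tau_i$ with $i>j$ at the points $w_n,y_n$, $n\in B_j$. Put $\tau_n=\tau_p$ for $n<p$. Then $\varphi=\max_j\ell_j/\tau_j$ satisfies (i) of Lemma 5.2. Points from different blocks are distinct, so (ii) holds too.

We have
$$1-\theta=\gamma_0\Bigl(1+(2\theta-1)\frac{1+\theta}{2(1-\theta)}\Bigr).$$
Hence Case 1 covers (1.4) whenever $\theta\le0.93$.

*Case 2: $\theta>0.93$ and (1.4) holds.* Here $\gamma>13\varepsilon^2$. Let $p=1+\lceil(\ln2)/\varepsilon\rceil$ and let $L>p$ be a large integer. Consider the scalar cycle with $s_{n+L}=-s_n$ and
$$a_n=1\quad(0\le n<p),\qquad a_n=0\quad(p\le n<L).$$
Put $U_n=1-\theta^n$ for $0\le n\le p$ and $U_n=\theta^{n-p}U_p$ for $n>p$. By (2.2), for $0\le n\le L$,
$$w_n=W_n+b\theta^nu_0,\qquad W_n=\frac{p/2-\min\{n,p\}}\beta+bU_n,\qquad u_0=-\frac{U_L}{1+\theta^L}.$$
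Thus $u_0<0$, and $u_0\to0$ as $L\to\infty$. By (2.3), $W_n$ decreases strictly to $-W_0$, and for large $L$ the numbers $w_0,\dots,w_L$ decrease strictly. Moreover,
$$W_{p-1}=\frac\gamma{\varepsilon^2}\Bigl(\theta^2(1-\theta^{p-1})-\frac{\varepsilon(p-2)}2\Bigr)\ge\frac{13}2(\theta^2-\ln2)>1.$$
So $y_n>0$ for $0\le n<p$ when $L$ is large.

We claim that, for large $L$, also $w_m\ne0$ and $w_n+w_m\ne0$ whenever $0\le n<p$ and $0\le m<L$. For $n=0$ the second assertion follows from $-w_0=w_L<w_m$. Any other such equality forces $W_m\ge-W_1>-W_0$, so $m$ is bounded independently of $L$. This leaves finitely many affine equations in $u_0$ with nonzero slopes. They all fail for small $u_0\neq0$, which proves the claim.

Now replace each zero $a_n$ by $l^j\operatorname{sgn}w_n$, keeping $s_{n+L}=-s_n$. For large $j$, the new cycle satisfies the hypotheses of Lemma 5.2 with $\varphi(x)=|x|/\rho$ and $\tau_n=\rho|a_n|$. □

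With constraints, $w_k$ may be infeasible, and the proof of Lemma 3.4 breaks down. The gain itself then disappears.

**Theorem 5.4** *Let $\gamma_0<\gamma<2$. There are a polyhedron $C$ in a Euclidean space and a strongly convex quadratic function $f$ such that Algorithm 3.1 with $F=\nabla f$ has a nonconstant periodic run.*

*Proof* *Step 1: an order.* Take the cycle of Lemma 5.1. List $0,\dots,p$ by decreasing $\langle a_0,y_n\rangle$, followed by $p+1,\dots,N-1$. Let $i(n)\in\{1,\dots,N\}$ be the position of $n$ in this list. Then
$$\langle a_n,y_m-y_n\rangle<0\qquad\text{if }i(n)<i(m).\tag{5.3}$$
In new coordinates, add a small multiple of the cycle that runs through the standard basis of $\mathbb R^N$. This preserves (5.3) and $a_n\ne0$. Comparing supports in the new coordinates shows that
$$w_n\notin y_m+\mathbb Ra_m\qquad(n\ne m).\tag{5.4}$$

*Step 2: heights.* On scalar $N$-periodic sequences, the linear map $s\mapsto y$ is invertible. Indeed, $\gamma y_n=s_{n+1}-(1-\gamma)w_n$ has characteristic polynomial
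$$\zeta^2-(1-\gamma)(1+\theta)\zeta+(1-\gamma)\theta.$$
Its only possible root of modulus one is $-1$, and $N$ is odd.

For a large integer $J$, put
$$t_n=l^{2Ji(n)},\qquad\tau_n=\rho l^{J(2N-2i(n)+1)},\qquad K=l^{-2JN}.$$
Add one coordinate, with unit vector $\mathbf e$, carrying the scalar cycle whose $y$-sequence is $\{t_n\}$. This scalar cycle tends to zero as $J\to\infty$. Denote the enlarged points by $W_n$ and $Y_n=(y_n,t_n)$. For $\delta\ge0$ define
$$Z_n(\tau)=W_n-\tau(K\mathbf e+\delta W_n),\qquad\nu_n=Z_n(\tau_n)-Y_n,\qquad\mathcal P=\operatorname{conv}\{Y_n\}.$$
We claim that, for large $J$ and then small $\delta\in(0,\mu/\rho)$,
$$\langle\nu_n,Y_m-Y_n\rangle<0\quad(m\ne n),\tag{5.5}$$
$$Z_n(\tau)\notin\mathcal P\cup\bigcup_m(Y_m+\mathbb R_+\nu_m)\quad(\tau\in\mathcal T,\ \tau>\tau_n).\tag{5.6}$$
By continuity it suffices to check $\delta=0$. The left side of (5.5) is then
$$\langle a_n,y_m-y_n\rangle-(K\tau_n+o(1))(t_m-t_n).$$
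If $i(n)<i(m)$, the subtracted term tends to zero because $K\tau_nt_n=\rho l^J$, and (5.3) applies. If $i(m)<i(n)$, it tends to $+\infty$ because $K\tau_nt_m\ge\rho l^{-J}$. This proves (5.5).

The last coordinate of $Z_n(\tau)$ is negative for $\tau>\tau_n$, so $Z_n(\tau)\notin\mathcal P$. If $Z_n(\tau)=Y_m+\lambda\nu_m$, then (5.4) gives $m=n$, hence $\lambda=1$ and $\tau=\tau_n$. This proves (5.6).

*Step 3: the program.* Let $\mathcal Q=\{X:\langle\nu_n,X-Y_n\rangle\le0\text{ for all }n\}$, and set
$$C=\{(X,r):X\in\mathcal Q,\ \operatorname{dist}_\infty(X,\mathcal P)\le r\},\qquad f(X,r)=K\langle\mathbf e,X\rangle+\frac\delta2\|X\|^2+\frac\Lambda2r^2.$$
The set $C$ is a polyhedron whose image under $(X,r)\mapsto X$ is $\mathcal Q$. By the variational characterization of projections, $P_C(Z,0)$ has last coordinate zero if and only if $P_{\mathcal Q}Z\in\mathcal P$. In that case it equals $(P_{\mathcal Q}Z,0)$.

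By (5.5), $\mathcal P\subset\mathcal Q$ meets the boundary of $\mathcal Q$ only at the points $Y_m$, where the normal cone is $\mathbb R_+\nu_m$. So $P_{\mathcal Q}Z\in\mathcal P$ exactly when $Z$ belongs to the set in (5.6).

At $(W_n,0)$, the step $\tau_n$ therefore leads to $(Y_n,0)$, and it passes (3.1) because $\tau_n\delta\le\mu$. Each larger step leads to a point with $r>0$ that does not depend on $\Lambda$, so it fails for large $\Lambda$. Finally $d_n=(1-\tau_n\delta)(W_n-Y_n,0)$, and the algorithm follows the cycle. □

**Remark 5.5** The first experiment in [16] uses $\theta=0.4$ and $\gamma=1.8$, whereas $\gamma_0(0.4)=18/23$. Theorems 5.3 and 5.4 show that this choice has no general convergence guarantee, even for strongly convex minimization.

## 6 Conclusions

For unconstrained convex minimization under Conditions 1 and 2, the relaxation bound $\gamma_0(\theta)$ of Algorithm 3.1 can be raised, uniformly over all Hilbert spaces and functions, exactly when $\theta>1/2$. The largest relative gain lies between $10^{-6}(1-\mu)(2\theta-1)$ and $15(2\theta-1)$. With polyhedral constraints the bound cannot be raised for any $\theta$.

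The two constants have not been optimized, and the exact threshold for $\theta>1/2$ remains open. In the counterexamples, the dimension, the condition number and the starting points depend on the parameters.
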